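# How Restricted Weak Learning Separates the Tiers of Multigroup Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiaccuracy, calibrated multiaccuracy and multicalibration can all be obtained by boosting a weak agnostic learner. Casacuberta, Gopalan, Kanade and Reingold [CGKR25] arranged these notions in three tiers. They also studied *restricted* weak agnostic learners, which need only detect correlation above a fixed threshold $\alpha$. We ask how well each tier can be achieved from such a learner, and find that the answers differ polynomially.

For multiaccuracy, the optimal error is exactly $\alpha/(1+\alpha)$. This closes the gap between $\alpha/2$ and $\alpha$ left open in [CGKR25]. The optimal predictor is deliberately overconfident, and requiring vanishing calibration error raises the optimum to exactly $\alpha-\alpha^2/2$.

For multicalibration, polynomially many calls to the learner give error $\tilde\Theta(\alpha^{2/3})$, and error $O(\alpha)$ takes $2^{\Theta(1/\alpha)}$ calls. Under the Learning with Errors assumption, the exponent $2/3$ is optimal for all polynomial-time algorithms, black-box or not. In particular, there is a class for which calibrated multiaccuracy is tractable while multicalibration with the same error is intractable. For swap multicalibration, the optimal error is $\Theta(\sqrt\alpha)$ regardless of running time.

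## 1 Introduction

Multigroup fairness, introduced by Hébert-Johnson, Kim, Reingold and Rothblum [HKRR18], asks that a risk predictor be trustworthy on every subpopulation in a class $\mathcal C$. *Multiaccuracy* asks for correct predictions on average over each subpopulation. *Calibrated multiaccuracy* [GHK+23] adds calibration on the population as a whole. *Multicalibration* asks for calibration inside each subpopulation, and its *swap* variant [GKR23, DLLT23] lets the auditor choose a different subpopulation for each predicted value.

The standard algorithms for these notions use an $(\alpha,\beta)$-weak agnostic learner. Whenever some member of $\mathcal C$ has correlation $\alpha$ with the labels, this learner finds a hypothesis with correlation $\beta$. If $\alpha$ can be made arbitrarily small, every notion above is achievable. A recent converse [CGK+26] shows that arbitrarily accurate multiaccuracy yields agnostic learning. So when the error parameter can be adjusted freely, the tiers are polynomially equivalent.

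**Restricted weak agnostic learning.** The parameter cannot always be adjusted. [CGKR25] exhibit classes that are easy to learn above a threshold $\alpha$ and cryptographically hard below it. For loss minimization the consequences are mild, since agnostic boosting comes within $\alpha$ of the optimal correlation [KK09, Fel10]. We ask about the consequences for fairness:

> *Given a learner with threshold $\alpha$, what is the smallest error achievable in each tier?*

For multiaccuracy, [CGKR25] place the answer between $\alpha/2$ and $\alpha$ and ask for the gap to be closed. For multicalibration the question seems not to have been raised. Indeed, Section 2 of [CGKR25] states that a threshold-$\alpha$ learner gives error $\alpha$ in all three tiers with polynomially many calls. Under the standard definition of multicalibration, we show that this fails for the top tier.

**The three tiers at a fixed threshold.** Our results are as follows.

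| Guarantee | Optimal error | Theorems |
|---|---|---|
| Multiaccuracy, or calibrated multiaccuracy | $\alpha/(1+\alpha)$ | 4.1, 4.2 |
| Multiaccuracy with vanishing calibration error | $\alpha-\alpha^2/2$ | 4.1, 4.2 |
| Multicalibration with $T$ black-box calls, $\mathrm{poly}(1/\alpha)\le T\le 2^{1/\alpha}$ | $\Theta\big((\alpha^2/\log T)^{1/3}\big)$ | 5.1, 5.4 |
| Multicalibration in polynomial time, under LWE | $\alpha^{2/3}$, up to any factor $\alpha^\delta$ | 5.1, 6.1 |
| Swap multicalibration | $\Theta(\sqrt\alpha)$ | 5.5 |

The first two rows give the best guarantees that hold for every $\beta>0$. In the other rows one should think of $\beta=\mathrm{poly}(\alpha)$, and the lower bounds hold even for $\beta=\alpha/4$.

**The case for calibrated multiaccuracy, revisited.** The argument for the middle tier in [GHK+23, CGKR25] rests on polynomial savings over multicalibration. At a fixed threshold the savings are exponential: reaching error $O(\alpha)$ takes polynomially many calls in the middle tier and $2^{\Omega(1/\alpha)}$ calls in the top tier.

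**Related work.** Recent lower bounds for multicalibration and calibrated multiaccuracy [CLNR26, LNR26] concern polynomial sample complexity, as does the lower bound of [Oko26] for learners with an ERM oracle. Like [CLNR26, Oko26], we use label means that form a staircase.

Our algorithms use the boosting scheme of [HKRR18, GKSZ22, GHK+23] and the weight function $w_{\mathsf{Max}}$ of [CGKR25]. The upper bound for swap multicalibration is the usual one [GKR23], and auditing level sets with random signs is a familiar device (compare [DLLT23]). For the top tier, our main contribution is the matching lower bounds.

Our cryptographic construction starts from the idea, used in [CGKR25] following [Fel08], of releasing a pseudorandom function's key when the labels are sufficiently correlated with a concept. It uses lockable obfuscation [GKW17, WZ17], which was already combined with error correction in [WZ17].

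## 2 Overview of our Results

### 2.1 Multiaccuracy: With and Without Calibration

The usual algorithm gives the learner the residual $\mathbf y-p(\mathbf x)$ as its label. As [CGKR25] observe, the residual stays in $[-1,1]$ after multiplication by $w_{\mathsf{Max}}(p)=1/\max(p,1-p)$. A restricted learner benefits from this amplification, since it lifts small correlations above the threshold.

We write the residual as a multiple of an amplified residual plus a remainder. The learner controls the first part, and global calibration controls the $\ell_1$ norm of the second. This gives $\alpha-\alpha^2/2$. Moving each prediction towards the more likely label shrinks the remainder further and gives $\alpha/(1+\alpha)$.

### 2.2 Multicalibration

Suppose $p$ has $m$ level sets. Rounding to that many values costs about $1/m$. A concept can also hide a multicalibration violation of size $1/m$ by correlating with the residual under a different sign $\sigma_v$ on each level set. To expose it to the learner, we must guess these signs. A random guess exposes correlation about $m^{-3/2}$, which is below the threshold once $1/m\ll\alpha^{2/3}$.

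The lower bound treats $\sigma$ as a password. The labels contain a hidden function $f$, and the learner releases $f$ when it is shown a good guess for $\sigma$. We prove that every predictor built without knowledge of $f$ has multicalibration error $\Omega(1/m)$, however it arranges its level sets.

### 2.3 From Black Boxes to Polynomial Time

To remove the black box, we want a public program that releases $f$ on any word $r\in\{\pm1\}^m$ with $\langle r,\sigma\rangle\ge m^{1/2+\delta}$. The natural approach is to make $\sigma$ a codeword and obfuscate a list decoder. However, we know of no suitable binary code that is efficiently decodable from such low correlation. The code of [GS00] used in [CGKR25] would give the exponent $4/5$ in place of $2/3$.

Something weaker than a code suffices. We build $\sigma$ from layers of secrets $Q_1,\dots,Q_d$, so that every correlated word reveals *some* $Q_h$ to a decoder that already knows $Q_1,\dots,Q_{h-1}$. We obfuscate one decoder per layer, and prove security by removing the layers from the top down.

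## 3 Notation & Preliminaries

Let $\mathcal D$ be a distribution on pairs $(\mathbf x,\mathbf y)\in\mathcal X\times\{0,1\}$, with marginal $\mathcal D_{\mathcal X}$. A predictor is a function $p:\mathcal X\to[0,1]$. A class $\mathcal C$ consists of functions $\mathcal X\to[-1,1]$, is closed under negation, and contains the constant $1$. *Boolean* concepts take values in $\{\pm1\}$. We often omit the argument $\mathbf x$.

### 3.1 Agnostic Learning and Multigroup Fairness Notions

Write $\mathrm{cor}(\mathbf y,h)=\mathbb E[(2\mathbf y-1)h(\mathbf x)]$.

**Definition 3.1.** An *$(\alpha,\beta)$-weak agnostic learner* for $\mathcal C$ receives examples from any distribution with marginal $\mathcal D_{\mathcal X}$. If some $c\in\mathcal C$ has $\mathrm{cor}(\mathbf y,c)\ge\alpha$, then with probability $0.99$ it returns $h:\mathcal X\to[-1,1]$ with $\mathrm{cor}(\mathbf y,h)\ge\beta$. Throughout, $\alpha\in(0,1]$.

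**Definition 3.2.** The multiaccuracy error of $p$ is $\mathsf{MA}(p)=\max_{c\in\mathcal C}|\mathbb E[c\,(\mathbf y-p)]|$. If $p$ has finite range, let $e_u(c)=\mathbb E[c\,(\mathbf y-u)\mathbf 1[p=u]]$. The calibration, multicalibration and swap multicalibration errors are
$$\mathsf{ECE}(p)=\sum_u|e_u(1)|,\qquad \mathsf{MC}(p)=\max_{c\in\mathcal C}\sum_u|e_u(c)|,\qquad \mathsf{sMC}(p)=\sum_u\max_{c\in\mathcal C}|e_u(c)|.$$
Calibrated multiaccuracy with error $\tau$ means that $\mathsf{MA}(p)\le\tau$ and $\mathsf{ECE}(p)\le\tau$.

Thus $\mathsf{MC}(p)=\max_c\mathbb E\big|\mathbb E[c\,(\mathbf y-p)\mid p]\big|$, as in [GKR23]. The formula displayed in [CGKR25] places $c$ outside the conditional expectation, which, read literally, gives $\mathsf{ECE}$.

Rounding a predictor merges its level sets. By the triangle inequality, a rounding that moves each value by at most $\eta$ increases each of the four errors by at most $\eta$.

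We let $H\subseteq\{\pm1\}^m$ be an explicit multiset of size $O(m^2)$, closed under negation, whose uniformly random element has $4$-wise independent unbiased coordinates [ABI86]. The fourth moment method [Ber97] gives
$$\mathbb E_{\chi\in H}|\langle\chi,\kappa\rangle|\ge\|\kappa\|_2/\sqrt3\qquad\text{for all }\kappa\in\mathbb R^m.\tag{1}$$

### 3.2 Boosting with Weights

Divide $[0,1]$ into bins $I_i=[\frac{i-1}m,\frac im)$, with the last bin closed. The following is the standard boosting argument [HKRR18, GKSZ22, GHK+23], stated so that nothing is lost in $\alpha$.

**Lemma 3.3.** Let $\eta>0$, and let $W$ be a finite set of efficiently computable functions $w:[0,1]\to\mathbb R$ with $|w|\le w_{\mathsf{Max}}$. Using $|W|\cdot\mathrm{poly}(m,1/\beta,1/\eta,\log|W|)$ calls to an $(\alpha,\beta)$-weak agnostic learner, and comparable time, we can find with probability $0.99$ a predictor $p$ such that

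- (a) $|\mathbb E[c\,w(p)(\mathbf y-p)]|\le\alpha$ for all $c\in\mathcal C$ and $w\in W$;
- (b) $\sum_i|\mathbb E[(\mathbf y-p)\mathbf 1[p\in I_i]]|\le\eta$.

*Proof.* Start from $p=1/2$, and let $\zeta=\min(\beta/4,\eta/2)$. For each $w\in W$, the variable $\mathbf z=w(p)(\mathbf y-p)$ lies in $[-1,1]$. Relabel each example by a random bit with mean $(1+\mathbf z)/2$, which preserves the marginal. Run the learner on these examples, and test its output on fresh ones.

If (a) fails, this finds $h$ with $\mathbb E[h\mathbf z]\ge\beta/2$, and we set $\phi=h\,w(p)/2$. If (b) fails, estimating the $m$ terms finds a $\pm1$-valued function $\phi$ of the bin with $\mathbb E[\phi\,(\mathbf y-p)]\ge\eta/2$. We stop when neither search succeeds.

Otherwise $|\phi|\le1$ and $\mathbb E[\phi\,(\mathbf y-p)]\ge\zeta$. Replacing $p$ by $p+\zeta\phi$, clipped to $[0,1]$, lowers the squared loss by at least $\zeta^2$. So there are at most $1/\zeta^2$ updates. Repetition makes all calls and estimates succeed together with probability $0.99$. ∎

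### 3.3 Hidden Labels

Our lower bounds use the uniform marginal on $\mathcal X=Z\times[N]$, with $N$ large. We call the first coordinate $z(x)$ the *cell* of $x$, and a function of $z(x)$ a *cell function*. Given biases $b:Z\to[0,1]$, draw $f:\mathcal X\to\{0,1\}$ with independent values of mean $b(z(x))$. The labels are $\mathbf y=f(\mathbf x)$.

For a map $\varphi$ from $\mathcal X$ to a finite set $U$, we measure how much $\varphi$ knows about $f$ by
$$\Delta(\varphi)=\sum_{z,u}\Big|\mathbb E\big[(f(\mathbf x)-b(z))\,\mathbf 1[z(\mathbf x)=z,\ \varphi(\mathbf x)=u]\big]\Big|.$$
Let $\mathbb E^\circ$ denote expectation when $\mathbf y$ is replaced by a fresh bit with mean $b(z(\mathbf x))$. Every function of a bit is affine, so for any $\psi$ with $|\psi|\le1$,
$$\big|\mathbb E\,\psi(z,\varphi,\mathbf y)-\mathbb E^\circ\psi(z,\varphi,\mathbf y)\big|\le2\Delta(\varphi).\tag{2}$$

**Lemma 3.4.** If $\varphi$ is determined by at most $\sqrt N$ examples and by randomness independent of $f$, then the expectation of $\Delta(\varphi)$ is at most $2\sqrt{|U|/N}$.

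*Proof.* Condition on the examples and the randomness. The sampled points contribute at most $1/\sqrt N$. On the other points, the values $f(x)-b(z(x))$ are independent with mean zero. So a pair $(z,u)$ containing $n_{zu}$ of these points contributes at most $\sqrt{n_{zu}}/|\mathcal X|$ in expectation. By Cauchy–Schwarz, these contributions sum to at most $\sqrt{|U|/N}$. ∎

Let $\mathcal K(a)$ be the class of Boolean functions that differ from some Boolean cell function on at most an $a/2$ fraction of $\mathcal X$.

**Lemma 3.5.** For $a<\alpha$, the class $\mathcal K(a)$ has an efficient $(\alpha,(\alpha-a)/2)$-weak agnostic learner using $O(|Z|/(\alpha-a)^2)$ examples.

*Proof.* If a member of $\mathcal K(a)$ has correlation at least $\alpha$, then some Boolean cell function has correlation at least $\alpha-a$. Predicting the empirical majority label in each cell comes within $(\alpha-a)/2$ of the best such function. ∎

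## 4 Multiaccuracy from Restricted Weak Agnostic Learning

### 4.1 The Algorithm

**Theorem 4.1.** For every $\varepsilon>0$, using $\mathrm{poly}(1/\beta,1/\varepsilon)$ calls to an $(\alpha,\beta)$-weak agnostic learner, we can efficiently find with probability $0.99$ either of the following:

1. a predictor with $\mathsf{MA}\le\frac{\alpha}{1+\alpha}+\varepsilon$ and $\mathsf{ECE}\le\big(\frac{\alpha}{1+\alpha}\big)^2+\varepsilon$;
2. a predictor with $\mathsf{MA}\le\alpha-\frac{\alpha^2}2+\varepsilon$ and $\mathsf{ECE}\le\varepsilon$.

*Proof.* Write $M=M(u)=\max(u,1-u)$. For a parameter $\lambda\in[0,1]$, define
$$w(u)=\frac1{\max(\lambda,M)},\qquad \rho(u)=1-\lambda w(u)=\Big(1-\frac\lambda M\Big)_+.$$
Apply Lemma 3.3 with $W=\{w\}$, an even $m=\Theta(1/\varepsilon)$, and $\eta=1/m$. Let $\bar p$ round the resulting $p$ to the midpoint of its bin. By (b), $\mathsf{ECE}(\bar p)=O(1/m)$.

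Suppose $\psi(u,y)$ is bounded by $1$ and is $O(1)$-Lipschitz in $u$ on each bin. Then
$$\mathbb E\,\psi(p,\mathbf y)\le\max_u\big[u\psi(u,1)+(1-u)\psi(u,0)\big]+O(1/m).\tag{3}$$
To see this, note that the left side differs from the expectation of the bracket at $u=p$ by $\mathbb E[(\mathbf y-p)(\psi(p,1)-\psi(p,0))]$. The second factor is within $O(1/m)$ of a constant on each bin, so (b) bounds the difference.

*Part 2.* We have $\mathbf y-p=\lambda w(p)(\mathbf y-p)+\rho(p)(\mathbf y-p)$. By (a) and (3),
$$\mathsf{MA}(p)\le\lambda\alpha+\mathbb E[\rho(p)|\mathbf y-p|]\le\lambda\alpha+\max_u2(1-M)(M-\lambda)_++O(1/m).$$
The maximum is at most $(1-\lambda)^2/2$. Taking $\lambda=1-\alpha$ gives $\alpha-\alpha^2/2+O(1/m)$. We output $\bar p$.

*Part 1.* Let $\tilde u=\mathbf 1[u\ge1/2]$ and $k(u)=u+\rho(u)(\tilde u-u)\in[0,1]$. Since $m$ is even, $\tilde u$ is constant on each bin. We have
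$$\mathbf y-k(p)=\lambda w(p)(\mathbf y-p)+\rho(p)(\mathbf y-\tilde p).$$
A bit with mean $u$ differs from $\tilde u$ with probability $1-M$. By the AM–GM inequality,
$$|k(u)-u|=\rho(u)(1-M)=\big(1+\lambda-M-\lambda/M\big)_+\le(1-\sqrt\lambda)^2.$$
Hence (a) and (3) give
$$\mathsf{MA}(k(\bar p))\le\lambda\alpha+(1-\sqrt\lambda)^2+O(1/m),\qquad \mathsf{ECE}(k(\bar p))\le(1-\sqrt\lambda)^2+O(1/m).$$
Take $\sqrt\lambda=1/(1+\alpha)$ and output $k(\bar p)$. ∎

### 4.2 Both Bounds are Optimal

**Theorem 4.2.** For all $\alpha$ and $\varepsilon>0$ there is $\beta>0$ such that the following holds for all large $N$. There is a Boolean class on $O_{\alpha,\varepsilon}(N)$ points with an efficient $(\alpha,\beta)$-weak agnostic learner that uses $O_{\alpha,\varepsilon}(1)$ examples. For every algorithm that uses at most $\sqrt N$ examples, each of the following holds with probability at least $0.9$ under some label distribution:

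1. its output has $\mathsf{MA}\ge\frac\alpha{1+\alpha}-\varepsilon$;
2. its output has $\mathsf{MA}+\mathsf{ECE}\ge\alpha-\frac{\alpha^2}2-\varepsilon$.

*Proof.* Choose a rational $\theta=\ell/m$ slightly below $(1+\alpha)/2$, and choose $a$ with $0<2\theta-1<a<\alpha$. Use the class $\mathcal K(a)$ with $Z=[m]$, and the learner of Lemma 3.5.

In both parts, all cells have the same bias $b$. Let $\bar p$ be the algorithm's output, rounded to a grid of spacing at most $\varepsilon/4$. With probability $1-o(1)$ as $N\to\infty$, we have $\Delta(\bar p)=o(1)$ by Lemma 3.4, and $f$ has mean $b+o(1)$ on every cell. We assume both events. Averaging at the end fixes a single $f$.

*Part 1.* Let $b=1-1/(2\theta)$. For a set $B$ of $\ell$ cells, let $c_B$ equal $2f-1$ on $B$ and $1$ elsewhere. It differs from a cell function on a fraction $\theta b+o(1)=\theta-\frac12+o(1)<a/2$ of the domain, so $c_B\in\mathcal K(a)$.

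The average of $c_B$ over all $B$ is $\bar c=1-2\theta(1-\mathbf y)$. We have $\mathbb E^\circ[\bar c\mid\mathbf x]=0$ and $\mathbb E^\circ[\bar c\,\mathbf y]=b$. By (2),
$$\mathsf{MA}(\bar p)\ge\mathbb E[\bar c\,(\mathbf y-\bar p)]\ge b-o(1).$$
As $\theta\to(1+\alpha)/2$, the bias $b$ tends to $\alpha/(1+\alpha)$.

*Part 2.* Let $b=\theta-1/2$, so that $2f-1\in\mathcal K(a)$. By (2),
$$\mathsf{MA}(\bar p)\ge b+(1-2b)\,\mathbb E\bar p-o(1),\qquad \mathsf{ECE}(\bar p)\ge|\mathbb E\bar p-b|-o(1).$$
The sum is at least $2b(1-b)-o(1)$. As $\theta\to(1+\alpha)/2$, the quantity $2b(1-b)$ tends to $\alpha-\alpha^2/2$. ∎

For $\alpha<1$ we have $\alpha/(1+\alpha)<\alpha-\alpha^2/2$. So an algorithm that attains the optimal multiaccuracy guarantee must sometimes output a miscalibrated predictor.

## 5 Multicalibration from Restricted Weak Agnostic Learning

### 5.1 Trading Calls for Error

**Theorem 5.1.** For every integer $1\le k\le1/\alpha$, using $2^k\cdot\mathrm{poly}(1/\alpha,1/\beta)$ calls to an $(\alpha,\beta)$-weak agnostic learner, and comparable time, we can find with probability $0.99$ a predictor with $\mathsf{MC}\le3(\alpha^2/k)^{1/3}$.

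*Proof.* Let $\ell=\lceil(\alpha k)^{-2/3}\rceil$. Take $m=k\ell$ bins, and group them into $k$ blocks of size $\ell$. Let $W$ consist of all sign patterns on the bins obtained by taking some $\chi\in H$ and negating any set of blocks. Then $|W|=O(2^km^2)$. Apply Lemma 3.3 with $\eta=1$.

Fix $c\in\mathcal C$, and let $\kappa_i=\mathbb E[c\,(\mathbf y-p)\mathbf 1[p\in I_i]]$. For each $\chi$, apply (a) with the best choice of block signs. Averaging over $\chi$ and using (1),
$$\alpha\ge\mathbb E_\chi\sum_{\text{blocks }B}\Big|\sum_{i\in B}\chi_i\kappa_i\Big|\ge\sum_B\frac{\|\kappa_B\|_2}{\sqrt3}\ge\frac{\|\kappa\|_1}{\sqrt{3\ell}}.$$
Rounding $p$ to the bin midpoints therefore gives
$$\mathsf{MC}\le\alpha\sqrt{3\ell}+\frac1{2m}\le\Big(\sqrt6+\frac12\Big)(\alpha^2/k)^{1/3}.\qquad∎$$

### 5.2 A Class with a Password

Use the cells $Z=[m]\times[m]$, and give cell $(v,j)$ the bias $b_v=\frac14+\frac v{2m}$. Let $g=2f-1$, and fix $\sigma\in\{\pm1\}^m$. For $\chi\in H$ and $j\in[m]$, define
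$$c_{\chi,j}(x)=\begin{cases}\chi_v\sigma_v\,g(x)&\text{if }z(x)=(v,j)\text{ for some }v,\\ 1&\text{otherwise.}\end{cases}$$
The class $\mathcal C(f,\sigma)$ consists of the functions $\pm c_{\chi,j}$ and all Boolean cell functions. We first show that multicalibration for this class requires knowledge of $f$.

**Lemma 5.2.** Fix any $f$ and $\sigma$, and let $\mathbf y=f(\mathbf x)$. Let $\eta=1/(200m)$, and let $\bar p$ round a predictor $p$ to the nearest multiple of $\eta$. If $\Delta(\bar p)\le\eta$, then $\mathsf{MC}(p)\ge1/(100m)$ for the class $\mathcal C(f,\sigma)$.

*Proof.* Let $\mu_{uv}$ be the probability that $\bar p=u$ and the cell has first coordinate $v$. Set $t_{uv}=2m(b_v-u)$ and
$$A=\sum_u\Big(\sum_v\mu_{uv}^2\Big)^{1/2},\qquad B=\sum_u\Big(\sum_vt_{uv}^2\mu_{uv}^2\Big)^{1/2}.$$
For fixed $u$, the numbers $t_{uv}$ are spaced one apart, so $\sum_v(1+t_{uv}^2)^{-1}\le1+\pi<5$. By Cauchy–Schwarz, $\sum_v\mu_{uv}\le\sqrt5\,\big(\sum_v(1+t_{uv}^2)\mu_{uv}^2\big)^{1/2}$. Summing over $u$ gives
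$$A+B\ge1/\sqrt5.\tag{4}$$

Let $L(c)=\sum_u|e_u(c)|$ for the predictor $\bar p$. This is a seminorm in $c$. When $c\in[-1,1]$ is a function of the cell and the label, define $L^\circ(c)$ in the same way using $\mathbb E^\circ$. Writing the absolute values as a maximum over signs and applying (2) gives $|L(c)-L^\circ(c)|\le2\eta$.

*Using $B$.* Each $\chi\in H$ defines a cell function, and $L^\circ(\chi)=\sum_u|\sum_v\chi_v\mu_{uv}(b_v-u)|$. Averaging over $\chi$ and using (1),
$$\mathsf{MC}(\bar p)+2\eta\ge\frac B{2\sqrt3\,m}.\tag{5}$$

*Using $A$.* We have $g\cdot(\mathbf y-u)=|\mathbf y-u|$. Under $\mathbb E^\circ$, the mean of this quantity given $v$ is $d_{uv}=b_v(1-u)+(1-b_v)u\ge1/4$. So $L^\circ(\chi\sigma g)=\sum_u|\sum_v\chi_v\sigma_v\mu_{uv}d_{uv}|$, and by (1) this is at least $A/(4\sqrt3)$ for some $\chi$.

The average of $c_{\chi,j}$ over $j$ is $\frac1m\chi\sigma g+(1-\frac1m)$. Since $L$ is a seminorm and the constant $1$ is in the class, $\frac1mL(\chi\sigma g)\le2\,\mathsf{MC}(\bar p)$. Thus
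$$\mathsf{MC}(\bar p)+2\eta\ge\frac A{8\sqrt3\,m}.\tag{6}$$

Combining (4), (5) and (6) gives $\mathsf{MC}(\bar p)+2\eta\ge1/(10\sqrt{15}\,m)\ge1/(39m)$. Hence $\mathsf{MC}(p)\ge1/(39m)-3\eta\ge1/(100m)$. ∎

Next we show that the class is easy to learn, given a device that checks the password. A *trial* consists of points $x_1,\dots,x_m\in\mathcal X$ and signs $\xi\in\{\pm1\}^m$. Its *word* is the vector $r$ with $r_v=\xi_vg(x_v)$. A *$\gamma$-lock* answers each trial with either $\bot$ or a description of $f$. It must answer with $f$ whenever $\langle r,\sigma\rangle\ge\gamma m$.

**Lemma 5.3.** Let $\gamma=\alpha m/4$. There is an $(\alpha,\alpha/4)$-weak agnostic learner for $\mathcal C(f,\sigma)$ that runs in time $\mathrm{poly}(m,1/\alpha,\log N)$, counting trials and evaluations of $f$ as single steps. It depends on $f$ and $\sigma$ only through $O(m^3/\alpha)$ trials of a $\gamma$-lock.

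*Proof.* For every $\chi\in H$ and $j\in[m]$, the learner makes $\lceil7/\gamma\rceil$ trials. Each trial takes a fresh example $(x_v,y_v)$ from cell $(v,j)$ for every $v$, and sets $\xi_v=\chi_v(2y_v-1)$. Polynomially many random examples supply all the trials with probability $0.999$. A trial that lacks examples is skipped.

The learner then uses fresh examples to find the best Boolean cell function, to within $\alpha/4$, with probability $0.999$. If the lock has opened, it searches instead over all Boolean functions of $(z(x),f(x))$. Either search is an empirical majority vote on at most $2m^2$ parts.

Suppose some concept has correlation at least $\alpha$. If a Boolean cell function has correlation at least $\alpha/2$, the learner succeeds whether or not the lock opens.

Otherwise the concept is one of the $\pm c_{\chi,j}$. Its restriction to the cells outside $[m]\times\{j\}$ is a cell function, and contributes less than $\alpha/2$. So the cells $(v,j)$, each of mass $1/m^2$, together contribute at least $\alpha/2$. For the trials indexed by $(\pm\chi,j)$, this says that $\mathbb E\langle r,\sigma\rangle\ge\alpha m^2/2=2\gamma m$.

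Since $\langle r,\sigma\rangle\le m$, each of these trials opens the lock with probability at least $\gamma$. So one of them opens it with probability at least $1-e^{-7}$. Every concept is a function of $(z(x),f(x))$, so the learner then achieves correlation at least $3\alpha/4$. ∎

A *black-box reduction* is an algorithm that receives examples from $\mathcal D$ and accesses $\mathcal C$ only through a weak agnostic learner. It may use unbounded computation, and it may call the learner on any list of labeled points.

**Theorem 5.4.** There is a constant $c_0>0$ such that the following holds for all $\alpha$, all $T\ge2/\alpha$ and all large $N$. For every black-box reduction that uses at most $\sqrt N$ examples and $T$ calls, there are a Boolean class on $O_{\alpha,T}(N)$ points, an $(\alpha,\alpha/4)$-weak agnostic learner for it, and a distribution on which the reduction's output satisfies
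$$\mathsf{MC}\ge c_0\,(\alpha^2/\ln T)^{1/3}$$
with probability at least $0.9$. In particular, error $O(\alpha)$ requires $2^{\Omega(1/\alpha)}$ calls.

*Proof.* Let $m=\lceil C(\ln T/\alpha^2)^{1/3}\rceil$ for a large constant $C$. Draw $f$ as in Section 3.3, and draw $\sigma$ uniformly. Use the learner of Lemma 5.3, with the lock that opens exactly when $\langle r,\sigma\rangle\ge\gamma m$.

Consider the execution in which the lock always answers $\bot$. Its trials are independent of $\sigma$. By Hoeffding's inequality, each of them would open the real lock with probability at most
$$e^{-\gamma^2m/2}=e^{-\alpha^2m^3/32}\le T^{-C^3/32}.$$
Since $m\le2CT$, there are $O(C^3T^5)$ trials in total. For large $C$, the real execution therefore coincides with this one with probability at least $0.99$.

In this execution, the output depends on $f$ only through the examples. For large $N$, Lemma 3.4 and Markov's inequality give $\Delta(\bar p)\le1/(200m)$ with probability at least $0.99$. Lemma 5.2 then gives $\mathsf{MC}(p)\ge1/(100m)$. Fix $f$ and $\sigma$ by averaging. ∎

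### 5.3 Swap Multicalibration

For the swap notion, additional calls do not help.

**Theorem 5.5.** Using $\mathrm{poly}(1/\alpha,1/\beta)$ calls to an $(\alpha,\beta)$-weak agnostic learner, we can achieve $\mathsf{sMC}\le3\sqrt\alpha$. Conversely, for large $N$ there is a Boolean class on $O(N/\sqrt\alpha)$ points with an efficient $(\alpha,\alpha/4)$-weak agnostic learner, for which every algorithm using at most $\sqrt N$ examples has $\mathsf{sMC}\ge\sqrt\alpha/40$ with probability at least $0.9$ on some distribution.

*Proof.* For the upper bound, apply Lemma 3.3 with $W$ the indicators of $m=\lceil1/\sqrt\alpha\rceil$ bins. After rounding to midpoints, the error is at most $m\alpha+1/(2m)\le3\sqrt\alpha$.

For the lower bound, use $\mathcal K(\alpha/2)$ with $Z=[m]$, $m=\lceil4/\sqrt\alpha\rceil$ and $b_v=\frac14+\frac v{2m}$. Lemma 3.5 supplies the learner. Let $\bar p$ round the output to a grid of spacing at most $\sqrt\alpha/200$, and let $\mu_u=\Pr[\bar p=u]$. Using only $\bar p$, choose a subset $A_u$ of each level set with measure $\min(\mu_u,\alpha/4)$, rounded down to a multiple of $1/|\mathcal X|$. We choose one test for each level set, and bound its contribution under $\mathbb E^\circ$.

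- If $\mu_u\ge\sqrt\alpha$, use the cell function $\mathrm{sign}(b_v-u)$. The cells with $|b_v-u|\le\mu_u/16$ have total mass at most $\mu_u/4+1/m\le\mu_u/2$. So the contribution is at least $\mu_u^2/32\ge\mu_u\sqrt\alpha/32$.
- If $\mu_u<\sqrt\alpha$, use $(2f-1)\mathbf 1_{A_u}$. This is the average of two concepts, obtained by filling in $+1$ or $-1$ outside $A_u$. The contribution is $\mathbb E^\circ[|\mathbf y-u|\mathbf 1_{A_u}]\ge\Pr[A_u]/4\ge\mu_u\sqrt\alpha/16-1/|\mathcal X|$.

Sum over $u$, and apply (2) and Lemma 3.4 to $\varphi(x)=(\bar p(x),\mathbf 1[x\in A_{\bar p(x)}])$. With probability $1-o(1)$, we get $\mathsf{sMC}(\bar p)\ge\sqrt\alpha/32-o(1)$. Undoing the rounding costs at most $\sqrt\alpha/200$, and averaging fixes $f$. ∎

## 6 A Computational Separation between the Tiers

We now replace the black box by a public program. We assume that Learning with Errors (LWE), with subexponential modulus-to-noise ratio, is hard for polynomial-size circuits. The parameter $n$ ranges over powers of two, and algorithms output predictors as circuits.

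**Theorem 6.1.** Assume LWE. For every $\delta>0$ there are a threshold $\alpha=1/\mathrm{poly}(n)$, Boolean classes $\mathcal C_n$ of polynomial-size circuits, and families $\mathcal M_n$ of marginals, such that the following hold for all large $n$.

1. A single polynomial-time algorithm is an $(\alpha,\alpha/4)$-weak agnostic learner for $\mathcal C_n$ under every marginal in $\mathcal M_n$. Consequently, calibrated multiaccuracy with error $\alpha$ and multicalibration with error $3\alpha^{2/3}$ are achievable in polynomial time.
2. For every polynomial-time algorithm, there is a distribution with marginal in $\mathcal M_n$ on which its output has $\mathsf{MC}>\alpha^{2/3+\delta}$ with probability at least $0.9$.

We use pseudorandom functions [GGM86], which LWE implies, and the following two results.

**Theorem 6.2 (Lockable obfuscation [GKW17, WZ17], with perfect correctness [GKVW20]).** Under LWE there are efficient algorithms $\mathsf{Obf}$ and $\mathsf{Sim}$ with the following properties. Let $P$ be a circuit with $\ell$ output bits, let $Q\in\{0,1\}^\ell$, and let $K$ be a string, where $|P|,|K|\le\mathrm{poly}(\ell)$.

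- On input $z$, the program $\mathsf{Obf}(P,Q,K)$ outputs $K$ if $P(z)=Q$, and $\bot$ otherwise.
- If $Q$ is uniform and independent of $(P,K)$, then this program is computationally indistinguishable from $\mathsf{Sim}(1^\ell,1^{|P|},1^{|K|})$, even to a distinguisher that chose $P$ and $K$.

**Theorem 6.3 (Reed–Solomon list decoding [GS99]).** Given a finite field $\mathbb F$ and a set $\Pi\subseteq\mathbb F^2$, we can list in time $\mathrm{poly}(|\mathbb F|,n)$ all polynomials of degree less than $n$ whose graph contains more than $\sqrt{2n|\Pi|}$ points of $\Pi$.

### 6.1 Layered Passwords

Fix a constant $d$. Let $m=n^d$, let $\mathbb F$ be the field with $m$ elements, and let $R=1+\sqrt{2\ln(4m)}$.

**Lemma 6.4.** For large $n$ there is a map $E:\mathbb F\to\{\pm1\}^n$ such that, for every $s\in\mathbb R^n$, at most $n^2$ elements $a\in\mathbb F$ satisfy $|\langle E(a),s\rangle|>R\|s\|_2$.

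*Proof.* Choose $E$ at random. It suffices to consider unit vectors $s$. Take a $(1/\sqrt n)$-net of the unit sphere with at most $(3\sqrt n)^n$ points. Moving $s$ to the net changes each inner product by at most $1$.

For a fixed net point, Hoeffding's inequality shows that each inner product exceeds $R-1$ in absolute value with probability at most $1/(2m)$. These events are independent, so $n^2$ of them occur with probability at most $m^{n^2}(2m)^{-n^2}=2^{-n^2}$. A union bound over the net finishes the proof. ∎

Fix such a map $E$. Consider the complete $n$-ary tree with the leaves $[m]$ at level $0$ and the root at level $d$. Identify the nodes of each level with distinct elements of $\mathbb F$.

Let $Q_1,\dots,Q_d$ be polynomials over $\mathbb F$ of degree less than $n$. For a node $\nu$ at level $h\ge1$, label the $n$ edges to its children with the signs $E(Q_h(\nu))$. Let $\sigma_\nu$ be the product of the signs on the path from the root to $\nu$. The password $\sigma\in\{\pm1\}^m$ is the vector of these products at the leaves.

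**Lemma 6.5.** There are $\mathrm{poly}(n)$-time decoders $D_1,\dots,D_d$, where $D_h$ takes a word $r\in\{\pm1\}^m$ and $Q_1,\dots,Q_{h-1}$ and outputs a list of polynomials, such that the following holds for large $n$. For all $Q_1,\dots,Q_d$ and all $r$ with $\langle r,\sigma\rangle\ge n^3\sqrt m$, some $D_h$ lists $Q_h$.

*Proof.* We pass values up the tree. At a leaf $v$, set $S_v=r_v$. At a node $\nu$ of level $h\ge1$, let $s_\nu\in\mathbb Z^n$ be the vector of its children's values, and let $V_\nu=\langle E(Q_h(\nu)),s_\nu\rangle$. Call $\nu$ *loud* if $|V_\nu|>R\|s_\nu\|_2$. Set $S_\nu=0$ if $\nu$ is loud, and $S_\nu=V_\nu$ otherwise.

In both cases $|S_\nu|\le R\|s_\nu\|_2$. By induction,
$$\sum_{\nu\text{ at level }h}S_\nu^2\le R^{2h}m.\tag{7}$$
The sum of $\sigma_\nu S_\nu$ over level $h-1$ equals the sum of $\sigma_\nu V_\nu$ over level $h$. Telescoping gives
$$\langle r,\sigma\rangle=S_{\mathrm{root}}+\sum_{\nu\text{ loud}}\sigma_\nu V_\nu.\tag{8}$$

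The vectors $s_\nu$ at level $h$ depend only on $r$ and $Q_1,\dots,Q_{h-1}$, so $D_h$ can compute them. For each $t\in\{1,2,4,\dots,m\}$, it applies Theorem 6.3 to
$$\Pi_t=\big\{(\nu,a):\ \nu\text{ is at level }h,\ \ |\langle E(a),s_\nu\rangle|\ge t,\ \ |\langle E(a),s_\nu\rangle|>R\|s_\nu\|_2\big\},$$
and it outputs the union of the lists.

A node that appears in $\Pi_t$ has $\|s_\nu\|_2^2\ge t^2/n$. By (7), there are at most $nR^{2d}m/t^2$ such nodes. By Lemma 6.4, each appears at most $n^2$ times. Hence $|\Pi_t|\le n^3R^{2d}m/t^2$.

Suppose $D_h$ does not list $Q_h$. Every loud node at level $h$ with $|V_\nu|\ge t$ gives a point $(\nu,Q_h(\nu))\in\Pi_t$. So the number of such nodes is at most
$$\sqrt{2n|\Pi_t|}\le\sqrt2\,n^2R^d\sqrt m/t.$$
For a loud node, $|V_\nu|$ is an integer between $1$ and $m$. Summing over the ranges $[t,2t)$,
$$\sum_{\nu\text{ loud at level }h}|V_\nu|\le3n^2R^d\sqrt m\,(1+\log_2m).$$
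If all $d$ decoders fail, then (7) and (8) give
$$\langle r,\sigma\rangle\le R^d\sqrt m\,\big(1+3dn^2(1+\log_2m)\big).$$
Since $R^d$ is polylogarithmic in $n$, this is less than $n^3\sqrt m$ for large $n$. ∎

### 6.2 Proof of Theorem 6.1

Take $d=7+\lceil2/\delta\rceil$, $\gamma=n^3/\sqrt m$ and $\alpha=4\gamma/m$. Then $\alpha^{2/3}=O(n^2/m)$ and $\alpha^\delta=O(n^{-3})$. So for large $n$,
$$\alpha^{2/3+\delta}<1/(100m).\tag{9}$$

**The construction.** Use the cells and biases of Section 5.2, with $N=2^n$. Let $F_K$ be a pseudorandom function with values in $\{0,\dots,2^n-1\}$. For $x$ in cell $(v,j)$, set $f_K(x)=\mathbf 1[F_K(x)<b_v2^n]$. Choose $K$ and $Q_1,\dots,Q_d$ independently and uniformly, and let $\sigma$ be the resulting layered password. We view each $Q_h$ as a string of $n\log_2m$ bits.

Let $P_h$ be a circuit with $K,Q_1,\dots,Q_{h-1}$ built in, padded to a size that does not depend on their values. It takes a trial and an index $i$. It computes the trial's word using $f_K$, runs $D_h$, and outputs the $i$th polynomial in the list, or zero if there is none. Define
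$$O_h=\mathsf{Obf}(P_h,Q_h,K),\qquad O=(O_1,\dots,O_d).$$
Given a trial, we can run every $O_h$ with every index. By Lemma 6.5 and perfect correctness, this is a $\gamma$-lock for $(f_K,\sigma)$.

We make $O$ public by attaching it to every example as a header. The domain consists of pairs $(O,x)$. Each marginal in $\mathcal M_n$ fixes one possible header and takes $x$ uniformly.

Let $\omega$ denote $K$, the polynomials and the obfuscator's coins, and let $O(\omega)$ be the resulting header. For every $\omega$ and every $c\in\mathcal C(f_K,\sigma)$, the class $\mathcal C_n$ contains the function that equals $c(x)$ when the header is $O(\omega)$ and equals $1$ otherwise. It also contains the negations of these functions. All of them have polynomial-size circuits.

**Part 1.** The learner reads $O$ from an example and runs the algorithm of Lemma 5.3. Suppose a concept indexed by $\omega$ has correlation at least $\alpha$. If $O\ne O(\omega)$, the concept is constant on the support, and the final search succeeds. If $O=O(\omega)$, then $O$ is a $\gamma$-lock for the corresponding $(f_K,\sigma)$, and Lemma 5.3 applies. The two consequences follow from Theorem 4.1 with $\varepsilon=\alpha^2/2$ and Theorem 5.1 with $k=1$.

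**Part 2.** Draw $\omega$ at random, and label the examples by $f_K$. Let $p$ be the algorithm's output, restricted to the header it was given. Let $\eta$ and $\bar p$ be as in Lemma 5.2.

The sum defining $\Delta(\bar p)$ has polynomially many terms. So with oracle access to the labeling function, an efficient test can estimate it to within $\eta/4$, with failure probability $o(1)$. Say that the test *accepts* if its estimate is at most $\eta/2$. We modify the experiment in two stages, each of which changes the acceptance probability negligibly.

First, replace $O_d,O_{d-1},\dots,O_1$, in that order, by simulated programs. When we reach $O_h$, the programs with larger indices have already been replaced. The string $Q_h$ is uniform and independent of $K$, $P_h$ and $O_1,\dots,O_{h-1}$. Neither the labels nor the test use $Q_h$ or $\sigma$. Theorem 6.2 therefore applies to each replacement.

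Second, $K$ is now used only to evaluate $F_K$, so we replace $F_K$ by a truly random function.

In the final experiment, $f$ is distributed as in Section 3.3, since $b_v2^n$ is an integer. The header is independent of $f$, and the algorithm sees $\mathrm{poly}(n)\le\sqrt N$ examples. By Lemma 3.4, the test accepts with probability $1-o(1)$.

The test thus accepts with probability $1-o(1)$ in the real experiment as well, so $\Delta(\bar p)\le\eta$ with probability $1-o(1)$. Lemma 5.2 holds for every $\sigma$, and gives $\mathsf{MC}(p)\ge1/(100m)$. By (9), this exceeds $\alpha^{2/3+\delta}$. Fix $\omega$ by averaging. ∎

## 7 Conclusion and Future Work

The tiers of multigroup fairness require weak learners of different sensitivity. To reach error $\tau$ in polynomial time, the required threshold is about $\tau$ for calibrated multiaccuracy, $\tau^{3/2}$ for multicalibration, and $\tau^2$ for swap multicalibration.

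Two questions remain. Theorem 6.1 uses LWE and a family of marginals, whereas the threshold construction of [CGKR25] needs only one-way functions and a single marginal. Does the separation hold in that setting too? Also, the exact constants in Section 4 are optimal when nothing is assumed about $\beta$. We have not determined the optimal multiaccuracy error as a function of both $\alpha$ and $\beta$.
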